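# The Null Distribution of WBS-Lepage for Any Number of Random Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The WBS-Lepage procedure searches a sequence of length $n$ for change points by maximising a locally ranked Lepage statistic over $M$ random intervals. Its thresholds are obtained by simulation. We ask how much additional intervals raise the threshold, and answer this by finding the limiting null distribution for every growth rate of $M$. To first order the threshold is $\max\{2\log(M_0\log n),\,c_*\log M_0\}$, where $M_0=\min(M,n)$ and $c_*$ is an explicit constant larger than the Gaussian value 2. Once $M\gg n$, further intervals change the threshold by only $o(1)$ until $M$ reaches order $n^2/\log^2 n$. The threshold then rises again by a bounded amount, which we compute and trace to the recomputation of ranks within each interval. We also find the limiting distribution of the number of false change points when $M=o(n)$. In that regime pruning approximately squares the significance level, so that a nominal level of 0.05 becomes 0.0028.

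## 1 Introduction

A threshold-based change point method is calibrated under the hypothesis that $Y_1,\ldots,Y_n$ are independent with a common continuous distribution. We work under this hypothesis throughout. Wild binary segmentation (WBS; Fryzlewicz, 2014) maximises a two-sample statistic over all splits of $M$ random intervals. The WBS-Lepage procedure of Ross (2021) uses the sum of the squared standardised Mann–Whitney and Mood statistics, with ranks recomputed inside each interval. Ross simulates its distribution-free thresholds for $M=10000$ and $n\le 10000$, and names the cost of this simulation as a drawback. How the threshold depends on $n$ and $M$ is not investigated. The difficulty of deriving WBS thresholds, even for Gaussian data, is discussed by Lund and Shi (2020).

The relevant limit theory falls into three groups. The first concerns a single interval. There the maximal squared statistic grows like $2\log\log n$, and its limit law is the same as for Gaussian data. This goes back to Darling and Erdős (1956), with a vector version in Horváth (1993) and a version covering the Wilcoxon statistic in Dehling et al. (2022).

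The second concerns the largest standardised increment of a scalar random walk. Shao (1995) showed that its growth constant depends on the whole cumulant generating function. Gumbel limits were proved by Siegmund and Venkatraman (1995) for Gaussian steps, and by Kabluchko and Wang (2014) for a broad class of other steps. The "logarithmic case" of the latter paper is the closest precedent for our results. Scans based on a single global ranking were studied by Arias-Castro et al. (2018), with an emphasis on power.

The third concerns scans over both endpoints and the split point. For Gaussian data and all intervals, Fang et al. (2020) prove a tail approximation when the sequence length is of the order of the squared threshold, and suggest a Poisson approximation for longer sequences.

None of these results covers randomly sampled intervals together with local ranks, and both features turn out to affect the limit. We determine the WBS-Lepage threshold up to $o(1)$ for every growth rate of $M$, from a single interval to exhaustive search. There are transitions at $M\asymp n$ and at $M\asymp n^2/\log^2 n$, and we give the limit law at both. To our knowledge, no such description was available for any form of WBS.

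Section 2.1 defines the procedure and Section 2.2 introduces the constants. Section 2.3 gives the null distribution and thresholds, and Section 2.4 treats pruning. The longer proofs are in the appendices.

## 2 Methodology

### 2.1 The WBS-Lepage Statistic

A split divides an interval of length $\ell\ge10$ into two adjacent parts. We call the shorter part the *block* $B$ and the longer part the *reference* $R$, and write $m=|B|\le r=|R|$. Let $\mathrm{rk}_i$ be the rank of $Y_i$ in $B\cup R$. The Lepage statistic of Ross (2021) can be computed from either part, and equals
$$
L=\frac{\ell}{mr}\Big|\sum_{i\in B}\phi_\ell(\mathrm{rk}_i)\Big|^2,
$$
where, with $\bar j=j-(\ell+1)/2$,
$$
\phi_\ell(j)=\left(\frac{\sqrt{12}\,\bar j}{\sqrt{\ell(\ell+1)}},\ \frac{\sqrt{180}\,\{\bar j^2-(\ell^2-1)/12\}}{\sqrt{\ell(\ell+1)(\ell^2-4)}}\right).
$$
Let $T_{s,e}$ be the maximum of $L$ over the splits of $[s,e]$. Let $T^{\rm WBS}_{p,q}$ be the maximum of $T_{s,e}$ over $M$ subintervals of $[p,q]$. We take these to be drawn independently and uniformly from the subintervals of length at least 10, and $M=\infty$ means that all are used. The threshold $\gamma_\alpha(n,M)$ is the exact $(1-\alpha)$ quantile of $T^{\rm WBS}_{1,n}$.

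A segment $[p,q]$ is cut at the maximising split if $T^{\rm WBS}_{p,q}>\gamma_\alpha(q-p+1,M)$. Both pieces are then treated in the same way with newly drawn intervals, as in Fryzlewicz (2020).

### 2.2 Large Deviations of the Scores

The scores sum to zero and satisfy $\phi_\ell(j)=\phi(j/\ell)+O(1/\ell)$, where
$$
\phi(u)=\big(\sqrt3(2u-1),\ \sqrt5(6u^2-6u+1)\big).
$$
The components of $\phi$ are centred and orthonormal on $[0,1]$. For $t\in\mathbb R^2$ define
$$
\psi(t)=\log\int_0^1e^{\langle t,\phi(u)\rangle}du,\qquad f_t=e^{\langle t,\phi\rangle-\psi(t)},\qquad x_t=\nabla\psi(t),\qquad \Sigma_t=\nabla^2\psi(t).
$$
Put $v(t)=2\psi(t)/|t|^2$, with $v(0)=1$, and
$$
\sigma^2=\sup_t v(t),\qquad c_*=2\sigma^2,\qquad \Theta=\{t:v(t)=\sigma^2\}.
$$
This is the vector analogue of the constant of Shao (1995). For $t\neq0$ we also use
$$
I_t=\langle t,x_t\rangle-\psi(t),\quad g(t)=\frac{I_t}{|x_t|^2},\quad \chi_t^2=\int_0^1(f_t-1)^2,\quad d_t=\chi_t^2-\frac{|x_t|^2}{c_*},\quad \kappa_t=\frac{2d_t}{\chi_t^2}.
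$$

**Proposition 1 (The constants).**

1. We have $2<c_*<\infty$. The set $\Theta$ is non-empty and compact, and $\sup_{t_2\le0}v(t)<\sigma^2$.
2. We have $g\ge1/c_*$, with equality exactly on $\Theta$. On $\Theta$, $x_t=\sigma^2t$ and $\psi(t)=|x_t|^2/c_*$.
3. We have $1<2-2/c_*\le\kappa_t<2$.

*Proof.* The function $v$ is continuous and vanishes at infinity. The second component of $\phi$ has third moment $2\sqrt5/7>0$, so $\sigma^2>1$. On the horizontal axis $v\le1$, since $\sinh(s)/s\le e^{s^2/6}$.

Now let $t_2>0$, $s_1=\sqrt3t_1$ and $s_2=\sqrt5t_2/2$. With $U$ uniform on $[0,1]$ and $V=3U^2-1$, Chebyshev's association inequality gives
$$
e^{\psi(t_1,t_2)}-e^{\psi(t_1,-t_2)}=2E[\cosh(s_1U)\sinh(s_2V)]\ge2E\cosh(s_1U)\,E\sinh(s_2V).
$$
The variable $V$ has mean zero and a strictly decreasing density $p$ on $(-1,2)$. Hence
$$
E\sinh(s_2V)=\int_0^2\{\sinh(s_2w)-w\sinh s_2\}\{p(w)-p(-w)\}\,dw>0,
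$$
because both factors are negative on $(0,1)$ and positive on $(1,2)$. Thus $\Theta\subset\{t_2>0\}$, and part 1 follows by compactness.

Next, $I_t$ is the maximum over $t'$ of $\langle t',x_t\rangle-\psi(t')$, attained only at $t'=t$. Taking $t'=x_t/\sigma^2$ gives $g(t)\ge1/c_*$, with equality only if $t=t'\in\Theta$. Conversely, each $t\in\Theta$ maximises $\psi(t)-\sigma^2|t|^2/2$, so $x_t=\sigma^2t$. This proves part 2. Bessel's inequality gives $0<|x_t|^2\le\chi_t^2$, which proves part 3. ∎

Fix a closed annulus $\mathcal N$ that excludes the origin and contains $\Theta$ in its interior. For positive continuous $h$ on $\mathcal N$, define
$$
A_h(\gamma)=\frac{\gamma}{2\pi}\int_{\mathcal N}h(t)\,\frac{\sqrt{\det\Sigma_t}}{|x_t|^2I_t}\,e^{-\gamma g(t)}\,dt .
$$
As $\gamma\to\infty$ the integral concentrates on $\Theta$, so the choice of $\mathcal N$ is immaterial. Moreover,
$$
ce^{-\gamma/c_*}\le A_h(\gamma)\le C\gamma e^{-\gamma/c_*},\qquad (\log A_h)'(\gamma)\to-1/c_*. \tag{1}
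$$
For the lower bound, integrate over a disc of radius $\gamma^{-1/2}$ about a point of $\Theta$. Here and below, $c$ and $C$ are positive constants that may change between occurrences.

### 2.3 Threshold Determination

Suppose that
$$
M/n\to a\in[0,\infty],\qquad M\log^2n/n^2\to b\in[0,\infty].
$$
Every sequence $M=M_n$ has such limits along subsequences.

Two random objects enter the limit law. The first describes the effect of moving one end of an extreme block. Let $(\Gamma_i)_{i\in\mathbb Z}$ be a two-sided random walk with $\Gamma_0=0$ and independent steps. Outward steps on the positive side are distributed as $\log f_t(Y)$ with $Y$ uniform. Those on the negative side are distributed as $-\log f_t(Y)$ with $Y\sim f_t$. By the formula of Spitzer (1956),
$$
\rho(t):=\Pr(\Gamma_i<0\text{ for all }i\ne0)=\exp\Big[-\sum_{k\ge1}\frac{\Pr(\Gamma_k>0)+\Pr(\Gamma_{-k}>0)}{k}\Big].
$$
This function is positive and continuous on $\mathcal N$.

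The second describes the best sampled reference on either side of a block. For $a>0$, define $\Xi_i^\pm$, $i\in\mathbb Z$, as follows.

- If $b=0$, draw $z$ uniformly from $(0,1)$. Given $z$, independently set $\Xi_i^+=-\infty$ with probability $e^{-2a(1-z)}$ and $\Xi_i^-=-\infty$ with probability $e^{-2az}$. Otherwise set them to zero.
- If $b>0$, set $\Xi_i^\pm=\sup_{u\in\Pi_i^\pm}\{\chi_tW^\pm(u)-d_t\}/u$. Here $W^\pm$ are standard Brownian motions and $\Pi_i^\pm$ are Poisson processes on $(0,\infty)$ of rate $2bc_*^2/|x_t|^4$, all independent. When $b=\infty$, take $\Pi_i^\pm=(0,\infty)$.

Let $\Xi_{ij}=\max(\Xi_i^+,\Xi_j^-)$. Take two copies $\Gamma,\Gamma'$ of the walk, independent of each other and of $\Xi$, and put
$$
h_{a,b}(t)=E\big[e^{\Xi_{00}};\ \Xi_{00}\ge\Gamma_i+\Gamma'_j+\Xi_{ij}\text{ for all }i,j\big].
$$

**Proposition 2 (Null distribution).** The function $h_{a,b}$ is positive and continuous on $\mathcal N$. Define
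$$
\Lambda_n(\gamma)=\begin{cases}2MA_\rho(\gamma)+M\gamma e^{-\gamma/2}\log n,&a=0,\\[2pt] nA_{h_{a,b}}(\gamma),&a>0.\end{cases}
$$
If $\gamma_n\to\infty$ and $\Lambda_n(\gamma_n)\to\lambda\in(0,\infty)$, then
$$
\Pr(T^{\rm WBS}_{1,n}\le\gamma_n)\to e^{-\lambda}.
$$
Furthermore,
$$
h_{\infty,0}=\rho^2,\qquad h_{\infty,\infty}=\beta\rho^2,\qquad \beta(t)=\frac{2\kappa_t^2}{(\kappa_t-1)(2\kappa_t-1)}>\frac83. \tag{2}
$$

*Proof.* The limit theorem and the regularity of $h_{a,b}$ are proved in Appendix B. In both cases of (2) all the $\Xi_{ij}$ coincide, so $h=\rho^2Ee^{\Xi_{00}}$. In the first case $\Xi_{00}=0$. In the second, for $y>0$,
$$
\Pr(\Xi_0^\pm>y)=\Pr\{\chi_tW^\pm(u)>d_t+yu\text{ for some }u\}=e^{-\kappa_ty}.
$$
The maximum of two independent exponentials of rate $\kappa_t$ has the law of a sum of independent exponentials of rates $\kappa_t$ and $2\kappa_t$. This gives $\beta$, and $\kappa_t<2$ gives the inequality. ∎

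The transitions have a simple interpretation. Unless $M$ is very small, false alarms come from blocks whose length is of order $\log n$. A block is examined only if it shares an endpoint with a sampled interval, and almost all blocks do so once $M\gg n$. A reference of length of order $\log^2n$ perturbs the ranks of such a block enough to change $L$ by order one. A typical block first receives such references when $M\asymp n^2/\log^2n$.

**Proposition 3 (Thresholds).** Fix $\alpha\in(0,1)$ and let $\lambda_\alpha=-\log(1-\alpha)$. The threshold $\gamma_\alpha(n,M)$ differs by $o(1)$ from the largest solution of $\Lambda_n(\gamma)=\lambda_\alpha$. In particular:

1. For every sequence $M$, with $M_0=\min(M,n)$,
$$\gamma_\alpha(n,M)\sim\max\{2\log(M_0\log n),\ c_*\log M_0\}.$$
2. For fixed $M$,
$$\gamma_\alpha(n,M)=2\log\log n+2\log\log\log n+2\log(2M/\lambda_\alpha)+o(1).$$
3. All sequences with $n\ll M\ll n^2/\log^2n$ give the same threshold up to $o(1)$. Writing $\gamma$ for this threshold,
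$$\gamma_\alpha(n,\infty)-\gamma=c_*\log\frac{A_{\beta\rho^2}(\gamma)}{A_{\rho^2}(\gamma)}+o(1).$$
The main term on the right is bounded and exceeds $c_*\log(8/3)$.

*Proof.* By (1), $(\log\Lambda_n)'$ lies between two negative constants for all large $\gamma$, uniformly in $n$. Proposition 2 therefore determines the quantiles up to $o(1)$. The three statements follow by solving the equation using (1) and (2), along subsequences where necessary. ∎

A rough numerical maximisation gives $c_*\approx2.67$ and $\beta\approx4.7$ on $\Theta$, so that the rise in part 3 is about 4. These values are not certified, and no proof uses them.

### 2.4 Pruning

After the recursion, Ross (2021) tests the segment between the two neighbours of each candidate change point, and deletes the candidate if that test does not reject. We assume that each candidate is tested once, with $M$ newly drawn intervals. The following result holds whether or not neighbours are updated after a deletion.

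**Proposition 4 (Number of false change points).** Let $M=o(n)$ and $0<\alpha\le1/2$. The number $\tilde K$ of candidates before pruning satisfies
$$
\Pr(\tilde K=k)\to\frac1{k+1}\binom{2k}{k}\alpha^k(1-\alpha)^{k+1},\qquad k\ge0.
$$
Given $\tilde K=k$, the number $\hat K$ that survive pruning is asymptotically $\mathrm{Binomial}(k,\alpha)$. Consequently,
$$
\Pr(\hat K\ge1)\to1-\frac{1-\sqrt{1-4\alpha(1-\alpha)^2}}{2\alpha(1-\alpha)}=\alpha^2+O(\alpha^3).
$$

The proof is in Appendix C. At $\alpha=0.05$ the limit is $0.00276$. When $M=o(n)$, a false alarm is asymptotically determined by the draw of intervals and is independent of the data, so a second draw confirms it with probability only $\alpha$.

This does not conflict with the rates near 0.05 reported by Ross (2021). That experiment has $n=100$, where $M=10000$ exceeds the 4186 available intervals. Proposition 4 concerns sequences much longer than $M$.

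## 3 Conclusion

We have found the limiting null distribution of the WBS-Lepage statistic for every growth rate of the number of intervals. When $M=o(n)$ the pruned procedure is much more conservative than its nominal level. Between $n$ and $n^2/\log^2n$, extra intervals can be searched at no asymptotic cost in the threshold. Beyond that range, local ranking adds a bounded cost.

We give no rate of convergence and report no simulations, so the results do not replace Monte Carlo calibration for short sequences. We also do not prove that the maxima of $v$ are non-degenerate. Using the integral $A_h$ in place of its Laplace approximation makes this unnecessary.

## Appendix A: Preliminary estimates

We may take the $Y_i$ to be uniform and indexed by $\mathbb Z$. Write $\gamma=\gamma_n$ and $A=A_1(\gamma)$. The hypothesis of Proposition 2 and (1) give $\log\log n\le\gamma\le C\log n$ for large $n$. It suffices to argue along subsequences, so we assume that $A_h(\gamma)/A\to\int h\,d\mu$ for all continuous $h$, where $\mu$ is a probability measure on $\Theta$.

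Define
$$
S_B=\sum_{i\in B}\phi(Y_i),\quad Q(B)=\frac{|S_B|^2}{m},\quad y(B)=\frac{Q(B)-\gamma}{c_*},\quad Z=\sqrt{\frac r{m\ell}}\,S_B-\sqrt{\frac m{r\ell}}\,S_R .
$$
Since $L,Q\le Cm$, blocks with $m<c\gamma$ cannot reach level $\gamma/2$, and we ignore them throughout. We write DKW for the Dvoretzky–Kiefer–Wolfowitz inequality and $\|\cdot\|$ for the supremum norm.

**Lemma 1.**

(a) On an event $\mathcal G$ of probability $1-o(1)$, all splits in $[1,n]$ satisfy
$$
\big|\sqrt L-|Z|\big|\le\frac{C\log n}{\sqrt\ell},\qquad \big|\sqrt L-\sqrt{Q(B)}\big|\le C\sqrt{\frac{(m+\log n)\log n}{\ell}}.
$$

(b) For each split, $\Pr(L>\gamma-1)\le C\ell\gamma\exp(-\gamma/c_*-c\gamma m/\ell)$.

(c) For each $c'>2$ there are $D$ and $C$ such that the following hold for blocks with $m\ge D\gamma$.

- For each split, $\Pr(L>\gamma-1)\le C\ell\gamma e^{-\gamma/c'}$.
- The probability that $|Z|^2>\gamma-1$ for some split of a given interval with $m_0\le m\le m_1$ is at most $C\{1+\log(m_1/m_0)\}e^{-\gamma/c'}$. The same bound holds for $Q$ over blocks with a given endpoint.
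- The probability that $|Z|^2>\gamma-1$ for some split in $[1,n]$ is at most $Cn\log^2n\,e^{-\gamma/c'}$.

*Proof.* Write $L=|V|^2$ with $V=\sqrt{\ell/(mr)}\sum_B\phi_\ell(\mathrm{rk}_i)$.

(a) We condition on the order statistics, as in Hájek (1961). Then $V-Z$ is $\sqrt{\ell/(mr)}$ times a centred sum of $m$ draws without replacement from the values $\phi_\ell(j)-\phi(Y_{(j)})$. By DKW these values are $O(\sqrt{\log n/\ell})$, except with probability $O(n^{-4})$. The inequality of Hoeffding (1963) for sampling without replacement gives the first bound, with the same exceptional probability. Likewise $|S_B|/\sqrt m$ and $|S_R|/\sqrt r$ are $O(\sqrt{\log n})$, so $|Z-S_B/\sqrt m|\le C\sqrt{m\log n/\ell}$. Take a union bound over the $O(n^3)$ splits.

(b) For $|w|\le C\sqrt\gamma$ put $p=m/\ell$, $t'=w\sqrt{r/(m\ell)}$ and $t''=-w\sqrt{m/(r\ell)}$. Since the scores sum to zero,
$$
\langle w,V\rangle=\sum_B\langle t',\phi_\ell(\mathrm{rk}_i)\rangle+\sum_R\langle t'',\phi_\ell(\mathrm{rk}_i)\rangle .
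$$
Let $\psi_\ell(t)=\log\{\ell^{-1}\sum_je^{\langle t,\phi_\ell(j)\rangle}\}\le\psi(t)+C|t|/\ell$. Assign each rank to $B$ independently with probability $p$. Exactly $m$ ranks are assigned with probability at least $1/(\ell+1)$, and conditionally on this they have the correct law. Thus
$$
\frac{Ee^{\langle w,V\rangle-m\psi_\ell(t')-r\psi_\ell(t'')}}{\ell+1}\le\prod_j\Big\{pe^{\langle t',\phi_\ell(j)\rangle-\psi_\ell(t')}+(1-p)e^{\langle t'',\phi_\ell(j)\rangle-\psi_\ell(t'')}\Big\}\le1,
$$
by the arithmetic–geometric mean inequality. As $t'$ and $t''$ are bounded,
$$
Ee^{\langle w,V\rangle}\le C\ell\,Ee^{\langle w,Z\rangle}=C\ell\exp\big[\tfrac12|w|^2\{(1-p)v(t')+pv(t'')\}\big]. \tag{3}
$$
One of $t',t''$ lies in the closed lower half-plane, and both weights are at least $p$. By Proposition 1, the term in braces is at most $\sigma^2-cp$. If $|V|^2>\gamma-1$, then the projection of $V$ on one of $O(\sqrt\gamma)$ equally spaced directions exceeds $\sqrt{\gamma-2}$. Chernoff's bound now gives (b).

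(c) If $m\ge D\gamma$, then $t',t''=O(D^{-1/2})$, so the term in braces in (3) is arbitrarily close to 1 for large $D$. This gives the first claim. It also gives the tail bound for a single $Z$ or $S_B/\sqrt m$ without the factor $\ell$.

For the maxima, group the splits of a given interval into cells on which $m$ varies by a factor at most $1+\varepsilon$. For the last claim, fix the split point and group both $m$ and $r$ in this way. There are respectively $O(1+\log(m_1/m_0))$ and $O(n\log^2n)$ cells. By Hoeffding's maximal inequality, except with probability $Ce^{-\gamma}$, the sums $S_B$ and $S_R$ in a cell are $O(\sqrt{m\gamma})$ and $O(\sqrt{r\gamma})$, and vary by $O(\sqrt{\varepsilon m\gamma})$ and $O(\sqrt{\varepsilon r\gamma})$. Hence $Z$ and $S_B/\sqrt m$ vary by $O(\sqrt{\varepsilon\gamma})$. Take $\varepsilon$ small and apply the single tail bound once in each cell, with a constant in $(2,c')$. ∎

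Fix $c'\in(2,c_*)$ and a corresponding $D$ so large that $D|x_t|^2>2$ on $\Theta$. A block is *short* if $m\le D\gamma$. Let $B_m=[1,m]$. Let $\hat F_B$ be the empirical distribution function of a block, and let $F_t$ have density $f_t$. Define $\hat t=\hat t(B)$ by $x_{\hat t}=S_B/m$.

A block is *regular* if $\|\hat F_B-F_t\|\le\eta_n$ for some $t\in\Theta$. In that case $|\hat t-t|\le C\eta_n$. Let $B_{ij}$ denote $B$ with its left and right ends moved outwards by $i$ and $j$ places.

**Lemma 2.** There is a sequence $\eta_n\to0$ for which the following hold.

(a) For short $B$ and $\gamma'\ge\gamma/2$,
$$\Pr\{Q(B)>\gamma',\ B\text{ not regular}\}\le\exp(-\gamma'/c_*-\gamma^{3/4}).$$

(b) For fixed $y_0$, the measure $A^{-1}\sum_{m\le D\gamma}\Pr\{(y(B_m),\hat t(B_m))\in\cdot\}$ converges weakly on $(-y_0,\infty)\times\mathcal N$ to $e^{-y}dy\,\mu(dt)$. Also, for each $\delta>0$,
$$
\sum_{m\le D\gamma}\Pr\{y(B_m)>y\}\le C_\delta Ae^{-y+\delta|y|},\qquad |y|\le\gamma^{2/3}. \tag{4}
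$$

(c) Conditionally on values of $S_B$ for which $\hat t\to t\in\Theta$, the finite-dimensional distributions of $y(B_{ij})-y(B)$ converge to those of $\Gamma_i+\Gamma'_j$.

(d) Fix $y_0$ and $J\ge0$. Sum over short $B$ with a given left end, and over short $B'$ that meet $B$ and satisfy $|B\triangle B'|\ge J$. Then
$$
\sum\Pr\{y(B)>-y_0,\ y(B')>-y_0\}\le\{C_{y_0}e^{-cJ}+o(1)\}A .
$$

*Proof.* (a) If $Q(B)>\gamma'$, then $S_B/(m\sigma^2)$ lies in a fixed annulus excluding the origin. Its nearest point $t$ in a $\gamma^{-1}$-net of that annulus satisfies
$$
\langle t,S_B\rangle-m\sigma^2|t|^2/2\ge\gamma'/c_*-1. \tag{5}
$$
Change the density of the observations to $f_t$. The probability that (5) and an event $\mathcal E$ both occur is at most
$$
e^{1-\gamma'/c_*}\,e^{-m\{\sigma^2|t|^2/2-\psi(t)\}}\,\mathrm{Pr}_t(\mathcal E).
$$
Let $\mathcal E$ be irregularity with a fixed tolerance $\eta$. For $t$ in a small neighbourhood of $\Theta$, the last factor is $O(e^{-c\gamma})$ by DKW. Outside that neighbourhood, the middle factor is $O(e^{-c\gamma})$. Sum over the $O(\gamma^2)$ net points, and let $\eta$ decrease sufficiently slowly.

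(b) By van der Corput's lemma, the characteristic function of $\phi(Y)$ under $f_t$ is $O(|\xi|^{-1/2})$, uniformly on $\mathcal N$. It is jointly continuous in $(t,\xi)$, with modulus below 1 for $\xi\ne0$. Fourier inversion therefore gives the local limit theorem for the density $p_{m,t}$ of $S_B$ under $f_t$:
$$
m\,p_{m,t}(mx_t+w)\to(2\pi)^{-1}(\det\Sigma_t)^{-1/2},\quad\text{uniformly for }t\in\mathcal N,\ |w|\le m^{1/4}. \tag{6}
$$
So the null density of $S_B/m$ at $x_t$ is $(1+o(1))\,me^{-mI_t}/(2\pi\sqrt{\det\Sigma_t})$, the saddlepoint formula of Daniels (1954).

Let $h$ be positive and continuous, and let $|\gamma'-\gamma|\le c_*\gamma^{2/3}$. Substituting $x_t=\sqrt{q/m}\,(\cos\omega,\sin\omega)$ gives
$$
\sum_{m\le D\gamma}E[h(\hat t);\,Q(B_m)>\gamma',\,\hat t\in\mathcal N]\sim\sum_{m\le D\gamma}\int_{\gamma'}^\infty\!\!\int_0^{2\pi}\frac{h(t)1_{\mathcal N}(t)\,e^{-qg(t)}}{4\pi\sqrt{\det\Sigma_t}}\,d\omega\,dq .
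$$
Points further than a fixed $\delta$ from $\Theta$ contribute $O(e^{-\gamma'/c_*-c\gamma})$. So do the omitted terms with $m>D\gamma$. Both statements remain true if the sum is replaced by an integral over $m$.

Within distance $\delta$ of $\Theta$, the gradient of $g$ is $O(\delta)$. For fixed $(q,\omega)$, changing $m$ by at most 1 moves $t$ by $O(1/m)$, while $q=O(m)$. The integrand therefore changes by a factor $1+O(\delta)+o(1)$. Since $\delta$ is arbitrary, the sum is asymptotic to the integral over $m$, which is
$$
\int_{\mathcal N}\frac{h(t)\sqrt{\det\Sigma_t}}{2\pi}\int_{\gamma'/|x_t|^2}^\infty me^{-mI_t}\,dm\,dt\sim A_h(\gamma').
$$
Here we used $dx_t=\det\Sigma_t\,dt$. Both claims now follow from (1) and part (a).

(c) The conditional law of the block given $S_B$ is the same under the null and under $f_{\hat t}$. By (6), any $k\le\log^2\gamma$ of its observations have conditional density $1+o(1)$ relative to independent draws from $f_{\hat t}$. Suppose that $|B\triangle B'|=k\le\log^2\gamma$ and that $\hat t$ is within $o(1)$ of $\Theta$. With $x=S_B/m$,
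$$
Q(B')=2\langle x,S_{B'}\rangle-|B'||x|^2+O(k^2/m).
$$
By Proposition 1, $\{2\langle x,\phi\rangle-|x|^2\}/c_*=\log f_{\hat t}+o(1)$. Hence
$$
y(B')-y(B)=\sum_{B'\setminus B}\log f_{\hat t}(Y_i)-\sum_{B\setminus B'}\log f_{\hat t}(Y_i)+o(k), \tag{7}
$$
which proves (c).

(d) Let $k=|B\triangle B'|$. Each value of $k$ arises from $O(k+1)$ blocks $B'$. By (a) and (4), we may assume at a cost of $o(A)$ that $y(B)\le\gamma^{2/3}$ and that $\hat t$ is within $C\eta_n$ of $\Theta$.

For $k\le\log^2\gamma$, apply Markov's inequality to the exponential of half of (7). Since $\sup_{\mathcal N}\int\sqrt{f_t}<1$,
$$
\Pr\{y(B')>-y_0\mid S_B\}\le Ce^{\{y(B)+y_0\}/2-ck}.
$$
Summing with (4) gives $C_{y_0}Ae^{-cJ}$.

For $k>\log^2\gamma$, both blocks satisfy (5) at level $\gamma-c_*y_0$, with net points $t$ and $t'$. Consider the expected exponential of the average of the two left sides. Each shared observation contributes a factor at most 1, because $\psi((t+t')/2)\le\sigma^2(|t|^2+|t'|^2)/4$. Each unshared observation contributes at most $e^{-c}$, because $\psi(t/2)-\sigma^2|t|^2/4\le-\sigma^2|t|^2/8$. These pairs therefore contribute at most $C_{y_0}\gamma^Ce^{-\gamma/c_*-c\log^2\gamma}=o(A)$. ∎

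## Appendix B: Proof details for Proposition 2

We count exceedances through their local maxima, as in Fang et al. (2020), and combine bounds on pairs with Poisson approximation, as in Kabluchko and Wang (2014).

### B.1 The case $a=0$

Passing to a subsequence, we may assume one of two cases.

- **Case 1:** $\gamma/\log\log n\to\infty$. Put $N=D\gamma$ and $\ell_1=\log^4n$.
- **Case 2:** $\gamma=O(\log\log n)$, so that $M\le\log^Cn$. Put $N=ne^{-\sqrt{\log n}}$ and $\ell_1=ne^{-\sqrt{\log n}/2}$.

Let $\xi_s^+$ indicate that $Q(B)>\gamma$ for some block of length at most $N$ starting at $s$. Define $\xi_s^-$ similarly for blocks ending at $s$. Let $\pi_n$ be their common mean.

**Step 1: one endpoint.** We show that
$$
(1-\pi_n)^{2M}\to e^{-\lambda}. \tag{8}
$$
Decompose the event $\max_{m\le D\gamma}Q(B_m)>\gamma$ according to the maximising $m$. By Lemma 2(d), requiring only a maximum among lengths within $J$ of $m$ changes the sum by at most $\{Ce^{-cJ}+o(1)\}A$. Apply Lemma 2(b),(c) and let $J\to\infty$. The event has probability $(1+o(1))A_\rho(\gamma)$. In Case 1 the second term of $\Lambda_n$ is negligible, so (8) follows.

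In Case 2, lengths between $D\gamma$ and $\log^4n$ contribute $O(\gamma e^{-\gamma/c'})=o(A)$ by Lemma 1(c). For greater lengths, replace the first $D\gamma$ observations by independent copies. This changes the partial sums by $O(\gamma)$ and makes them independent of the short blocks.

By Zaitsev (1998), the first $n$ partial sums of bounded, centred, i.i.d. vectors with identity covariance can be coupled to within $C\log n$ of a standard Brownian motion $W$, except with probability $O(1/n)$. Up to a shift of $o(1)$ in $\gamma$, we may therefore replace $Q(B_m)$ by $|W(m)|^2/m$, with $m$ real. The process $e^{-u/2}W(e^u)$ is a stationary planar Ornstein–Uhlenbeck process, observed here for a time $\tau\sim\log n$.

Let $P_\tau$ be the probability that its squared norm exceeds $\gamma$ within time $\tau$, and put $\nu=\gamma e^{-\gamma/2}/2$. We use two known limits as $\gamma\to\infty$. First, $P_1\sim\nu$ (Piterbarg, 1996). Second, $P_\tau\to1-e^{-u}$ if $\tau\nu\to u\in(0,\infty)$ (Horváth, 1993). If instead $\tau\nu\to0$, subadditivity gives
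$$
P_{u/\nu}\big/\lceil u/(\tau\nu)\rceil\le P_\tau\le\lceil\tau\rceil P_1,
$$
and letting $u\downarrow0$ shows that $P_\tau\sim\tau\nu$. In either situation $-\log(1-P_\tau)\sim\nu\log n$. Combining this with the short blocks proves (8).

In particular $\pi_n\asymp1/M$. The same argument shows that shifting the level by $o(1)$ changes $\pi_n$ by $o(1/M)$.

**Step 2: reduction to endpoints.** Fix any $\varepsilon_n\to0$. Call $[s,e]$ *typical* if both of the following hold.

- Every split with $L>\gamma-\varepsilon_n$ has a block of length at most $N$, at an end whose indicator ($\xi_s^+$ or $\xi_e^-$) equals 1.
- If either indicator equals 1, then $T_{s,e}>\gamma+\varepsilon_n$.

We claim that only $o_P(n^2/M)$ intervals are atypical.

Suppose first that $\ell\ge\ell_1$, and work on $\mathcal G$. For $m\le N$, Lemma 1(a) gives $\sqrt L-\sqrt Q=o(\gamma^{-1/2})$. By Step 1, these blocks cause a failure with probability $o(1/M)$. For $m>N$ we use Lemma 1(a),(c). In Case 1 the failure probability is at most $C\log n\,e^{-\gamma/c'}=o(A)$. In Case 2, choosing $c''$ close enough to 2, it is at most $C\sqrt{\log n}\,e^{-\gamma/c''}=o(e^{-\gamma/2}\log n)$. Both bounds are $o(1/M)$.

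There are at most $n\ell_1$ shorter intervals. In Case 2 this number is already $o(n^2/M)$. In Case 1 each is atypical with probability at most $2\pi_n+C\ell_1^2\gamma e^{-\gamma/c_*}\le(\log n)^C/M$, by Lemma 1(b). This proves the claim.

**Step 3: conditioning on the data.** Indicators of the same sign at distance greater than $N$ are independent. In Case 2, $\operatorname{Var}\sum_{s\le k}\xi_s^\pm=O(nN/M)$ for $k\le n$. In Case 1, overlapping blocks are controlled by Lemma 2(d) and disjoint blocks are independent, so the variance is $O\{n(A+NA^2)\}=O(n/M)$. Both variances are $o(n^2/M^2)$. Chebyshev's inequality on a finite grid of values of $k/n$, together with monotonicity in $k$, gives
$$
\max_{k\le n}\Big|\sum_{s=1}^k\xi_s^\pm-k\pi_n\Big|=o_P(n/M). \tag{9}
$$

Fix $\delta>0$ and a segment $[p,q]$ of length at least $\delta n$. Sum $\xi_s^++\xi_e^--\xi_s^+\xi_e^-$ over $p\le s<e\le q$, one index at a time, using (9). By Step 2, the fraction of subintervals with $T_{s,e}>\gamma'$ is $2\pi_n-\pi_n^2+o_P(1/M)$ whenever $|\gamma'-\gamma|\le\varepsilon_n$. Given the data, the $M$ draws are independent. Hence (8) yields
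$$
\sup_{q-p+1\ge\delta n}\ \sup_{|\gamma'-\gamma|\le\varepsilon_n}\big|\Pr(T^{\rm WBS}_{p,q}\le\gamma'\mid Y)-e^{-\lambda}\big|\xrightarrow{p}0. \tag{10}
$$
Taking expectations proves the proposition when $a=0$.

### B.2 The case $a>0$

Let $\mathcal E_J$ be the event in the definition of $h_{a,b}$, restricted to $|i|,|j|\le J$. Put
$$
h^{J,y_0}(t)=E[e^{\min(\Xi_{00},y_0)};\mathcal E_J].
$$
The finite array involved is weakly continuous in $t$, and ties have probability zero on $\{\Xi_{00}>-\infty\}$. So $h^{J,y_0}$ is continuous. The walks have uniformly negative drift on $\mathcal N$, and all the $\Xi_{ij}$ are bounded by the maximum of two exponentials of rate $\kappa_t\ge2-2/c_*>1$. Thus $h^{J,y_0}\to h_{a,b}$ uniformly as $J,y_0\to\infty$, and $h_{a,b}$ is continuous.

For small $\delta$, there is positive probability that both walks stay below $-\delta$ away from zero and that $\Xi_{00}>\sup_{i,j}\Xi_{ij}-\delta$. Hence $h_{a,b}>0$.

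It follows that $nA\asymp1$, $ne^{-\gamma/c_*}=O(1)$ and $\gamma\sim c_*\log n$. The statistic increases stochastically with $M$, and $M=\lceil n^2/\log n\rceil$ already has $b=\infty$. It therefore suffices to treat $M=o(n^2)$ and $M=\infty$. Put $\ell_1=\log^4n$.

**Step 1: discarding splits.** With probability $1-o(1)$, every split whose block is not short has $L\le\gamma-1/2$. For $\ell\ge\ell_1$ this follows from Lemma 1(a) and the last bound in Lemma 1(c). For $\ell<\ell_1$, sum the first bound in Lemma 1(c). By Lemma 1(b), short blocks with $r<\gamma^{7/4}$ contribute probability at most $n\gamma^Ce^{-\gamma/c_*-c\gamma^{1/4}}=o(1)$.

For the remaining splits, set $\tilde L=L$ if $r\le\ell_1$ and $\tilde L=Q(B)$ otherwise. On $\mathcal G$, $\tilde L-L=o(1)$ uniformly. For short $B$ define
$$
\Xi(B)=\max_R\frac{\tilde L-Q(B)}{c_*},\qquad y^*(B)=y(B)+\Xi(B).
$$
The maximum is over references with $r\ge\gamma^{7/4}$ for which $B\cup R$ is sampled, and is $-\infty$ if there are none. The argument below is unaffected by a shift of $o(1)$ in the level. It is therefore enough to prove that $\Pr\{\max_By^*(B)\le0\}\to e^{-\lambda}$.

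**Step 2: the effect of local ranks.** Call a regular block *good* if $\|\hat F_R-\mathrm{id}\|\le\gamma^{3/8}/\sqrt r$ for all adjacent $R$ with $\gamma^{7/4}\le r\le\ell_1$. On $\mathcal G$ we have $\Xi(B)\le C\gamma^{5/8}$ for all short $B$. Use Lemma 2(a), (4), DKW and the independence of $B$ and $R$. The probability that $\mathcal G$ holds and some block that is not good has $y^*(B)>0$ is at most
$$
n\gamma^C\exp(-\gamma/c_*+C\gamma^{5/8}-\gamma^{3/4})=o(1).
$$

Let $B$ be good, with associated $t\in\Theta$, and let $\gamma^{7/4}\le r\le\ell_1$. Write $x=S_B/m$. The pooled empirical distribution function is $\mathrm{id}+\Delta$, where
$$
\Delta=\frac mr(\hat F_B-\mathrm{id})+(\hat F_R-\mathrm{id})+o(m/r),\qquad \|\Delta\|^2=o(m/r).
$$
Taylor's formula gives $m^{-1}\sum_B\phi_\ell(\mathrm{rk}_i)=x+\int\phi'\Delta\,d\hat F_B+o(m/r)$. Since $\ell/r=1+m/r$,
$$
L-Q(B)=\frac{m^2}r|x|^2+2m\int\langle x,\phi'\rangle\Delta\,d\hat F_B+o(m^2/r).
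$$
Now $x=\sigma^2t+o(1)$, $\hat F_B=F_t+o(1)$ and $\langle t,\phi'\rangle f_t=f_t'$. Integration by parts gives
$$
\int_0^1 f_t'(u)\{F_t(u)-u\}\,du=-\chi_t^2,\qquad \int_0^1 f_t'(u)(1\{w\le u\}-u)\,du=1-f_t(w).
$$
All the integrands have uniformly bounded variation, so replacing $\hat F_B$ by $F_t$ costs $o(1)$. We obtain
$$
\frac{L-Q(B)}{c_*}=\frac mr\sum_{i\in R}\zeta_B(Y_i)-\frac{m^2}r\{d_t+o(1)\}, \tag{11}
$$
uniformly, where
$$
\zeta_B(w)=\sigma^{-2}\int\langle x,\phi'(u)\rangle(1\{w\le u\}-u)\,d\hat F_B(u).
$$
The function $\zeta_B$ has mean exactly zero, and $\|\zeta_B-(1-f_t)\|=o(1)$.

Condition on the block, and let $1\le u\le\gamma^{2/3}$. For (11) to exceed $u$, the random walk $\sum_R\zeta_B(Y_i)$ must cross the line $m\{d_t+o(1)\}+ru/m$. Take $\theta=(2-\delta)u/(m\chi_t^2)=o(1)$. For large $n$ we have $\log Ee^{\theta\zeta_B(Y)}\le\theta u/m$. The maximal inequality for non-negative supermartingales bounds the crossing probability by $\exp[-\theta m\{d_t+o(1)\}]$. By Proposition 1(3), a small $\delta$ gives a constant $\kappa_0>1$ with
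$$
\Pr\{B\text{ good},\ \Xi(B)>u\mid(Y_i)_{i\in B}\}\le2e^{-\kappa_0u}.
$$
Combine this with (4), summing over unit intervals of values of $y(B)$ and over the $n$ left ends. Since $\kappa_0>1$, for $y_0\ge1$ we get
$$
\Pr\{y^*(B)>0\text{ and }y(B)\le-y_0\text{ for some short }B\}\le Ce^{-cy_0}+o(1). \tag{12}
$$

**Step 3: the neighbourhood of a high block.** Fix $J$. Consider $B$ at position $zn$, where $0<z<1$, with $y(B)=O(1)$ and $\hat t\to t\in\Theta$. Blocks that are not good have vanishing mass in the measure of Lemma 2(b). If $B$ is good, (11) also applies to each $B_{ij}$ with $|i|,|j|\le J$, since the empirical distribution functions change by $O(J/m)$ and $O(J/r)$.

Condition on the observations in $B_{JJ}$. By Kolmogorov's inequality, replacing $\zeta_{B_{ij}}$ by $1-f_{\hat t}$ changes partial sums of $O(m^2)$ terms by $o_P(m)$. Write $r=um^2$. By Donsker's theorem, (11) converges on $\varepsilon\le u\le1/\varepsilon$ to
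$$
\{\chi_tW^\pm(u)-d_t\}/u,
$$
with $W^+$ for right references and $W^-$ for left references. The same two Brownian motions serve all $i,j$. They arise from observations outside $B_{JJ}$, so they are independent of each other and of the walks in Lemma 2(c).

For $u<\varepsilon$, Kolmogorov's inequality shows that (11) stays negative except with probability $O(\varepsilon)$. For $u>1/\varepsilon$, the Hájek–Rényi inequality shows that it is uniformly $O_P(\sqrt\varepsilon)$.

It remains to identify the sampled references. Those to the right of $B_{ij}$ come from intervals starting at its left end, which depends only on $i$. Those to the left come from intervals ending at its right end, which depends only on $j$. These $4J+2$ families of intervals are disjoint, and each draw selects a given interval with probability $(2+o(1))/n^2$. The Poisson limit for multinomial counts gives the following.

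- If $b=0$, all sampled values of $u$ tend to infinity in probability. The families are empty with limiting probabilities $e^{-2a(1-z)}$ and $e^{-2az}$, independently.
- If $0<b<\infty$, the sampled values of $u$ converge to independent Poisson processes. Since $m\sim\gamma/|x_t|^2$, their rate is $\lim2Mm^2/n^2=2bc_*^2/|x_t|^4$.
- If $b=\infty$, the sampled values of $u$ become dense on compact sets.

Letting $\varepsilon\downarrow0$, the array $(y(B_{ij})-y(B),\,\Xi(B_{ij}))$ converges in law to $(\Gamma_i+\Gamma'_j,\,\Xi_{ij})$.

**Step 4: Poisson approximation.** Call a short block a *peak* if $y(B)>-y_0$, $y^*(B)>0$, and $B$ maximises $y^*$ among the short blocks $B_{ij}$ with $|i|,|j|\le J$. Break ties by a fixed ordering of all blocks. Let $H$ be the number of peaks. By (12), the probabilities of $\{H=0\}$ and $\{\max_By^*(B)\le0\}$ differ by at most $Ce^{-cy_0}+o(1)$. By Lemma 2(b) and Step 3,
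$$
\frac{EH}{nA}\to\int\!\!\int_{-y_0}^\infty e^{-y}\Pr(y+\Xi_{00}>0,\ \mathcal E_J)\,dy\,\mu(dt)=\int h^{J,y_0}\,d\mu . \tag{13}
$$

Condition on the collection $\mathcal F$ of sampled intervals. Whether $B$ is a peak then depends only on observations within distance $\ell_1+J$ of $B$. We use the following bound of Arratia et al. (1989). Suppose each indicator in a sum $H$ is independent of the collection of indicators outside its neighbourhood. Then $|\Pr(H=0)-e^{-EH}|\le b_1+b_2$. Here $b_1$ sums products of probabilities over neighbouring pairs, and $b_2$ sums joint probabilities over distinct neighbouring pairs.

By (4), $b_1\le C_{y_0}n\ell_1A^2=o(1)$. The same bound covers disjoint pairs in $b_2$, whose values of $y$ are independent. Two overlapping peaks have $|B\triangle B'|>J$, so Lemma 2(d) gives
$$
\big|\Pr(H=0\mid\mathcal F)-e^{-E(H\mid\mathcal F)}\big|\le C_{y_0}e^{-cJ}+o(1),
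$$
uniformly in $\mathcal F$.

Finally, changing one sampled interval affects only blocks with an end within $J$ of one of four points. By (4), it changes $E(H\mid\mathcal F)$ by $O(A)=O(1/n)$. The Efron–Stein inequality gives $\operatorname{Var}E(H\mid\mathcal F)=O(M/n^2)=o(1)$ when $M=o(n^2)$. When $M=\infty$ this variance is zero. We may therefore replace $E(H\mid\mathcal F)$ by $EH$.

Use (13), and let first $J\to\infty$ and then $y_0\to\infty$. Since $nA\int h_{a,b}\,d\mu\to\lambda$, the proof is complete. ∎

## Appendix C: Proof details for Proposition 4

Fix $\delta>0$. When $a=0$, replacing $n$ by any $\ell\in[\delta n,n]$ with $M$ unchanged multiplies $\Lambda_n$ by $1+o(1)$. Proposition 3 therefore gives $\gamma_\alpha(\ell,M)=\gamma_\alpha(n,M)+o(1)$, uniformly in such $\ell$. Now apply (10). Given the data and all earlier draws, every test on a segment of length at least $\delta n$ rejects with probability $\alpha+o_P(1)$, uniformly over segments.

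We next check that the segments remain this long. Suppose a test on such a segment rejects and cuts within $\delta'n$ of one of its ends. It must then have drawn an atypical interval, or an interval with an end whose indicator equals 1 and which lies within $\delta'n+N$ of an end of the segment. By Step 2 of Appendix B.1 and (9), there are at most $\{C\delta'+o_P(1)\}n^2/M$ such intervals. The conditional probability of drawing one is at most $C\delta'/\delta^2+o_P(1)$.

For any fixed depth, we can thus choose successively smaller values of $\delta$ so that, with probability arbitrarily close to 1, all segments down to that depth have length at least a constant times $n$. It follows that the recursion produces any given full binary tree with $k$ internal vertices with limiting probability $\alpha^k(1-\alpha)^{k+1}$. There are $\binom{2k}{k}/(k+1)$ such trees, which proves the first claim. The generating function of these probabilities is
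$$
\Phi(z)=\frac{1-\sqrt{1-4\alpha(1-\alpha)z}}{2\alpha z}.
$$
Since $\Phi(1)=1$ for $\alpha\le1/2$, no mass escapes to infinity.

Each pruning test is applied to a union of final segments and uses new intervals. By (10) again, the $k$ pruning decisions are asymptotically independent, and each retains its candidate with probability $\alpha$. Hence $\Pr(\hat K=0)\to\Phi(1-\alpha)$, which is the stated formula. ∎
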